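# Anti-Correlated Noise Attains the Optimal Error of DP-FTRL for Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP-FTRL makes stochastic gradient descent private by adding Gaussian noise that is correlated over time. For linear regression without clipping, Choquette-Choo et al. (2024) bounded the best asymptotic error of Toeplitz noise to within a factor $\log^2(1/\eta\mu)$, where $\eta$ is the learning rate and $\mu$ the smallest Hessian eigenvalue. We determine the best error exactly, over all correlation matrices, and express its order through the tail sums of the Hessian spectrum. For eigenvalues $j^{-p}$ with $p>1$, this order depends on neither the dimension $d$ nor the condition number, whereas every tuning of their noise loses a factor that grows like $\log d$. We then prove the same upper bound for general smooth convex losses at every finite horizon, with a matching lower bound under local quadratic growth. These results cover linear regression with active clipping, so they separate two algorithms that are private over an unbounded stream. The main tool is a comparison principle: under anti-correlated noise, quadratics are the hardest convex losses up to a constant.

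## 1 Introduction

Private training usually relies on DP-SGD, which perturbs each clipped gradient with fresh Gaussian noise (Abadi et al., 2016). DP-FTRL correlates the perturbations, so that later ones undo part of the earlier ones (Kairouz et al., 2021; Denisov et al., 2022). Choquette-Choo et al. (2024), henceforth CC24, explained the benefit for linear regression: correlations replace the dimension by the trace of the Hessian, up to logarithms.

Their theorem raises two questions. What is the **best error** that any correlation can achieve? And does the answer hold for the **private algorithm**, whose dynamics are nonlinear because of clipping or a non-quadratic loss? We show that one spectral quantity answers both.

### 1.1 Problem Setup and Background

We minimize $F(\theta)=\mathbb E f(\theta;z)+r(\theta)$, with minimizer $\theta_\star$, from an i.i.d. stream $z_0,z_1,\dots$. Call an infinite lower-triangular matrix $B$ *admissible* if its diagonal entries are nonzero and its sensitivity $\gamma(B)=\sup_t\|(B^{-1})_{:,t}\|_2$ is finite. From a fixed $\theta_0$, DP-FTRL iterates

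$$
\theta_{t+1}=\theta_t-\eta\Big(g_t+\sum_{s\le t}B_{t,s}w_s\Big),\qquad w_s\overset{\text{iid}}\sim\mathcal N\Big(0,\frac{G^2\gamma(B)^2}{2\rho}I_d\Big), \tag{1}
$$

where $g_t=\mathsf{clip}(\nabla f(\theta_t;z_t),G)+\nabla r(\theta_t)$ and $\mathsf{clip}$ projects onto the ball of radius $G$. DP-SGD is the case $B=I$. Omitting the clipping gives *Noisy-FTRL*, which is not private.

**Theorem 1.1** (Denisov et al., 2022; Bun and Steinke, 2016). *For every admissible $B$ and every horizon, the iterate sequence of DP-FTRL is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) with respect to zeroing out one example's gradient.*

We measure utility by the **asymptotic suboptimality**

$$
F_\infty(B)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[F(\theta_t)-F(\theta_\star)].
$$

This equals the last-iterate limit studied by CC24 whenever that limit exists.

**Notation.** The matrix $H$ is the Hessian of $F$, or an upper bound on it, with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d=\mu>0$. We put $a_j=\eta\lambda_j$ and assume $\eta L\le1/2$ throughout. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $\|v\|_H^2=v^\top Hv$ and $\operatorname{av}(\phi)=\frac1{2\pi}\int_{-\pi}^\pi\phi(\omega)\,d\omega$.

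A *spectrum* is a function $S(\omega)=\sum_{k\in\mathbb Z}K_ke^{ik\omega}\ge0$ with real, even, absolutely summable coefficients and $\operatorname{av}(1/S)<\infty$. It is *anti-correlated* if $K_k\le0$ for all $k\ne0$. Let $B_S$ be the Cholesky factor of $(K_{t-s})_{t,s\ge0}$. It generates stationary noise, requires no horizon, and satisfies $\gamma(B_S)^2\le\operatorname{av}(1/S)$ (§A.1). Finally, define

$$
h(\omega)=\sum_{j}\frac{\lambda_j}{|1-a_j-e^{i\omega}|^2},\qquad \mathcal C(S)=\operatorname{av}(1/S)\operatorname{av}(Sh),\qquad \Phi=\operatorname{av}\big(\sqrt h\big). \tag{2}
$$

By Cauchy–Schwarz, $\mathcal C(S)\ge\Phi^2$, with equality at $S_\star=h^{-1/2}$.

### 1.2 Motivation

**The gap for linear regression.** In units of $\eta^2G^2/\rho$, Theorem 2.2 of CC24 places the best privacy term of Toeplitz Noisy-FTRL between $\operatorname{Tr}H$ and $\operatorname{Tr}H\log^2(1/\eta\mu)$. The upper bound uses $\nu$-Noisy-FTRL, whose spectrum is $S_\nu=|1-\nu-e^{i\omega}|$. The ratio of the two bounds is unbounded even at a fixed learning rate.

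The function $h$, the cost $\mathcal C$ and its minimizer $S_\star$ all come from Appendix C of CC24, which shows that $\mathcal C$ gives the Toeplitz privacy term up to constants. That work does not evaluate $\Phi$ or treat non-Toeplitz matrices.

**Nonlinear dynamics.** The private regression bound of CC24 chooses $G$ so that clipping is unlikely ever to occur, and it needs a horizon that grows with $d$ and $L/\mu$. For other strongly convex losses, their bound is the value of a convex program, evaluated numerically.

Koloskova et al. (2023) analyze smooth convex objectives without clipping, with bounds that scale with the total noise variance and hence with $d$. Gu et al. (2025) are closest to our comparison principle. They bound average squared gradient norms under a Hessian upper bound by the expression arising for quadratics, and optimize the correlations numerically. Wang et al. (2026) allow active clipping for a class of networks, with one-step correlations and bounds that grow with the number of parameters. To our knowledge, no matching bounds on the suboptimality were known outside linear dynamics.

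### 1.3 Our Contributions

**The exact optimum for linear regression.** Theorem 2.3 computes $\min_BF_\infty(B)$ over all admissible matrices and shows that a Toeplitz matrix attains it. Proposition 2.2 gives its order for every Hessian (Table 1).

**The same rate for smooth convex losses.** Theorem 3.2 bounds the privacy term by $10\eta^2G^2\Phi^2/\rho$ at every horizon, without strong convexity. Theorem 3.3 gives a matching lower bound for every $B$.

**A separation with clipping.** Theorem 2.4 establishes this rate for clipped linear regression, with a clip norm independent of the horizon and the initialization.

| Privacy term, in units of $\eta^2G^2/\rho$ | General $H$ | $\lambda_j=j^{-2}$ |
|---|---|---|
| CC24 lower bound, Toeplitz $B$ | $\operatorname{Tr}H$ | $1$ |
| CC24 upper bound, $\nu=\eta\mu$ | $\operatorname{Tr}H\,\log^2\frac1{\eta\mu}$ | $\log^2\frac d\eta$ |
| This work, best $\nu$ (tight) | $\log\frac d{\eta\operatorname{Tr}H}\sum_j\lambda_j\log\frac1{\eta\lambda_j}$ | $\log\frac d\eta\log\frac1\eta$ |
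| This work, best $B$ (tight) | $\Big(\sum_{k\ge0}\sqrt{\sum_{j:\,\eta\lambda_j\le2^{-k}}\lambda_j}\Big)^2$ | $\log^2\frac1\eta$ |

*Table 1: Noisy-FTRL on Gaussian linear regression, up to absolute constants.*

## 2 Analysis for Quadratic Objectives

### 2.1 Conceptual Overview: One Time Scale per Eigenvalue

Along the $j$th eigenvector, gradient descent forgets a perturbation after about $1/a_j$ steps. Cancelling noise at lag $2^k$ therefore matters only for directions with $a_j\le2^{-k}$. The optimal spectrum allots the privacy budget to each scale according to the total curvature of those directions. In contrast, $S_\nu$ spends equally on all scales up to $1/\nu$.

Since $S_\star$ depends on the eigenvalues, we also consider a spectrum that depends only on $\eta L$. With $X(\omega)=2-2\cos\omega$ and $k_0=\log_2(1/\eta L)$, let

$$
S_\circ=\sum_{k\ge0}(k_0+k)^2\,2^{-k}\frac{X}{X+4^{-k}}.
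$$

This is a logarithmic modification of square-root noise, an idea that Jacobsen and Fawaz (2025) used for counting over unbounded streams.

**Lemma 2.1.** *The functions $S_\star$, $S_\nu$ and $S_\circ$ are anti-correlated spectra.*

**Proposition 2.2.** *Let $\bar a=\eta\operatorname{Tr}H/d$ and $T_k=\sum_{j:\,a_j\le2^{-k}}\lambda_j$.*

*(a) $\Phi\asymp\sum_{k\ge0}\sqrt{T_k}$. In particular, $\operatorname{Tr}H\log^2\frac1{\eta L}\lesssim\Phi^2\lesssim\operatorname{Tr}H\log^2\frac1{\bar a}$.*

*(b) $\inf_{0<\nu<1}\mathcal C(S_\nu)\asymp\mathcal C(S_{\bar a})\asymp\log\frac1{\bar a}\sum_j\lambda_j\log\frac1{a_j}$.*

*(c) $\mathcal C(S_\circ)\lesssim k_0^{-1}\sum_j\lambda_j\log^3\frac1{a_j}$.*

Both results are proved in §A.

### 2.2 Asymptotic Suboptimality for Linear Regression

Let $f(\theta;x,y)=\frac12(y-\langle\theta,x\rangle)^2$ and $r=0$. Assume $x\sim\mathcal N(0,H)$ and $y=\langle\theta_\star,x\rangle+\xi$, with independent $\xi\sim\mathcal N(0,\sigma^2)$. Put

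$$
\chi=\sum_j\frac{a_j}{2-2a_j},\qquad p_j=\lambda_j\frac{2-a_j}{2-2a_j},\qquad \tilde h(\omega)=\sum_j\frac{p_j}{|1-a_j-e^{i\omega}|^2}.
$$

**Theorem 2.3.** *For Noisy-FTRL with $\eta\le1/(2\operatorname{Tr}H)$,*

$$
\min_{B\ \mathrm{admissible}}F_\infty(B)=\frac{\chi\sigma^2+\frac{\eta^2G^2}{2\rho}\big(\operatorname{av}\sqrt{\tilde h}\,\big)^2}{2(1-\chi)}\ \asymp\ \eta\sigma^2\operatorname{Tr}H+\frac{\eta^2G^2}{\rho}\Big(\sum_{k\ge0}\sqrt{T_k}\Big)^2 .
$$

*A Toeplitz matrix attains the minimum. For $\nu$-Noisy-FTRL, $F_\infty\asymp\eta\sigma^2\operatorname{Tr}H+\eta^2G^2\mathcal C(S_\nu)/\rho$.*

The proof is in §B. We note three consequences for the privacy term.

**Both earlier bounds improve.** The lower bound of CC24 rises by a factor of at least $\log^2(1/\eta L)$ for every $H$, and it now applies to every admissible matrix. In their upper bound, the smallest eigenvalue can always be replaced by the mean eigenvalue.

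**One damping parameter is not enough.** Take $\lambda_j=j^{-p}$ with $p>1$, and let constants depend on $p$. Then $\sum_j\lambda_j\log^m(1/a_j)\asymp\log^m(1/\eta)$ for $m=1,3$. Proposition 2.2 gives

$$
\Phi^2\asymp\mathcal C(S_\circ)\asymp\log^2\tfrac1\eta,\qquad \inf_\nu\mathcal C(S_\nu)\asymp\log\tfrac1\eta\,\log\tfrac d\eta .
$$

As $d\to\infty$, the optimum stays bounded while the error of the best-tuned $\nu$-Noisy-FTRL diverges.

**The trace does not determine the rate.** The eigenvalues $(1,1/d,\dots,1/d)$ also have bounded trace, but for them $\Phi^2\asymp\log^2(d/\eta)$.

### 2.3 Finite-Time Privacy-Utility Bounds with Clipping

We now run DP-FTRL itself on the same regression problem. Clipping limits the restoring force once residuals exceed about $\tau=G/\sqrt{\operatorname{Tr}H}$. Accordingly, we use the error measure

$$
\mathcal E(\theta)=\min\big\{\|\theta-\theta_\star\|_H^2,\ \tau\|\theta-\theta_\star\|_H\big\}.
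$$

It equals twice the excess risk whenever $\|\theta-\theta_\star\|_H\le\tau$.

**Theorem 2.4.** *Let $G\ge\sigma\sqrt{\operatorname{Tr}H}$ and $\eta\le1/(6\operatorname{Tr}H)$. The $\rho$-zCDP iterates of DP-FTRL satisfy the following.*

*(a) With $B=B_S$ for an anti-correlated $S$, and for every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal E(\theta_t)\lesssim\frac{\|\theta_0-\theta_\star\|^2}{\eta T}+\eta\sigma^2\operatorname{Tr}H+\frac{\eta^2G^2}\rho\,\mathcal C(S).
$$

*For $S=S_\star$, the last term is $\eta^2G^2\Phi^2/\rho$.*

*(b) If $\eta^2\Phi^2\operatorname{Tr}H\le\rho$, every admissible $B$ has $\liminf_T\frac1T\sum_{t<T}\mathbb E\,\mathcal E(\theta_t)\gtrsim\eta^2G^2\Phi^2/\rho$.*

*(c) For DP-SGD, this lower limit is $\gtrsim\min\{\eta dG^2/\rho,\ \tau^2\}$.*

The proof is in §E. The expectations exclude no failure event, and a constant fraction of the gradients may be clipped. For example, take $\lambda_j=j^{-2}$, $\sigma\le1$, $G=2$ and $\rho=1$. With $S_\circ$, the long-run error is $O(\eta\sigma^2+\eta^2\log^2\frac1\eta)$ in every dimension. For DP-SGD it is $\Omega(\min\{\eta d,1\})$.

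## 3 Suboptimality for General Convex Functions

Suppose that $g_t=\nabla\ell(\theta_t;z_t)$ in (1), and let $F=\mathbb E\,\ell(\cdot;z)$. If $f$ is $G$-Lipschitz, then DP-FTRL has this form with $\ell=f+r$.

**Assumption 3.1.**

- **(A1)** Each $\ell(\cdot;z)$ is convex with a $\Lambda(z)$-Lipschitz gradient, where $\mathbb E\Lambda^2<\infty$. Also $\varsigma^2:=\mathbb E\|\nabla\ell(\theta_\star;z)\|^2<\infty$.
- **(A2)** For almost every $\theta$, the Hessian $A=\nabla^2\ell(\theta;z)$ satisfies $\mathbb EA\preceq H$ and $\mathbb EA^2\preceq R^2\,\mathbb EA$.

The last inequality holds whenever each $\ell(\cdot;z)$ is $R^2$-smooth. For instance, logistic regression with $\|x\|\le G$ satisfies the assumption with $H=\frac14\mathbb E[xx^\top]$ and $R^2=G^2/4$.

**Theorem 3.2.** *Under Assumption 3.1, let $\eta\le1/(2R^2)$ and $B=B_S$ for an anti-correlated spectrum $S$. For every $T\ge1$,*

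$$
\frac1T\sum_{t<T}\mathbb E[F(\theta_t)-F(\theta_\star)]\le\frac{\|\theta_0-\theta_\star\|^2}{\eta T}+2\eta\varsigma^2+\frac{10\,\eta^2G^2}{\rho}\,\mathcal C(S).
$$

*In particular, $F_\infty(B_{S_\star})\le2\eta\varsigma^2+10\eta^2G^2\Phi^2/\rho$. If $F$ is strongly convex, then $\mathbb E[F(\theta_T)-F(\theta_\star)]\to F_\infty(B_S)$.*

*Proof sketch.* The usual expansion of $\|\theta_{t+1}-\theta_\star\|^2$ contains the correlation between the iterate and the next noise vector. Gaussian integration by parts writes it as a sum of covariances $K_k$ times traces of Jacobians of $k$ gradient steps. Convexity implies that the $j$th diagonal entry of such a Jacobian has mean at least $1-2\min\{1,ka_j\}$. For a quadratic, that entry is $(1-a_j)^k$. Because $K_k\le0$, the one-sided estimate suffices to compare the two cases term by term. The full proof is in §C.

**Theorem 3.3.** *Under Assumption 3.1, suppose that $F(\theta)-F(\theta_\star)\ge\alpha\|\theta-\theta_\star\|_H^2$ whenever $\|\theta-\theta_\star\|_H\le\tau$, for some $\alpha,\tau>0$. Then every admissible $B$ satisfies*

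$$
F_\infty(B)\gtrsim\alpha\min\{D^2,\tau D\},\qquad D=\eta G\Phi/\sqrt\rho .
$$

*For $B=I$, the same holds with $D=G\sqrt{\eta d/\rho}$.*

The proof is in §D.

**Tightness on each instance.** The privacy terms of the two theorems match on every problem with $\alpha\gtrsim1$ and $\tau\ge D$. Such a private problem exists for each $H$: take $f=-\langle z,\theta\rangle$ with $\|z\|\le G$, and $r=\frac12\|\theta\|_H^2$. Only local growth is assumed because a Lipschitz objective cannot grow quadratically everywhere.

**No dependence on the condition number.** If only $L$-smoothness of each convex loss is known, take $H=LI$. Then $S_\star\propto S_{\eta L}$, and the privacy term is $O(\eta^2G^2\rho^{-1}Ld\log^2\frac1{\eta L})$. For such losses, this gives a closed form in place of the convex program in Theorem 3.1 of CC24, and the strong convexity parameter does not appear.

## 4 Conclusion

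The quantity $\Phi^2$ governs the best privacy error of DP-FTRL for quadratic, clipped and smooth convex losses, and stationary anti-correlated noise attains it.

Our lower bounds concern the long-run error of iteration (1) at a fixed learning rate. They are not minimax bounds over all private estimators. For such bounds in regression, with only the final model released, see Bombari et al. (2025). Theorem 2.4 uses the truncated measure $\mathcal E$ and has a $1/(\eta T)$ initialization term, so it does not subsume the finite-time bound of CC24 for well-conditioned problems with long horizons. Removing the truncation and treating multiple epochs remain open.

# Appendix

We work in an eigenbasis of $H$ and write

$$
\theta_t'=\theta_t-\theta_\star,\qquad N=\frac{\eta^2G^2}{2\rho},\qquad n_t=-\eta\sum_{s\le t}B_{t,s}w_s .
$$

The coordinates of $(n_t)$ are independent Gaussian sequences, each with covariance $N\gamma(B)^2BB^\top$. The *linear response* to this noise is defined by

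$$
u_0=\theta_0',\qquad u_{t+1}=(I-\eta H)u_t+n_t. \tag{3}
$$

For a spectrum $S$, put $V_S(a)=\operatorname{av}\big(S/|1-a-e^{i\omega}|^2\big)$, so that $\operatorname{av}(Sh)=\sum_j\lambda_jV_S(a_j)$.

## A Properties of the Noise Spectra

### A.1 Sensitivity

Let $K=(K_{t-s})_{t,s<T}$, and let $v\in\mathbb R^T$ have Fourier transform $\hat v$. Then

$$
v_t^2\le(\operatorname{av}|\hat v|)^2\le\operatorname{av}(1/S)\operatorname{av}(S|\hat v|^2)=\operatorname{av}(1/S)\,v^\top Kv .
$$

Hence $K\succ0$ and $(K^{-1})_{tt}=\max_{v\ne0}v_t^2/v^\top Kv\le\operatorname{av}(1/S)$. This diagonal entry is the squared norm of the first $T$ entries of column $t$ of $B_S^{-1}$. Letting $T\to\infty$ gives $\gamma(B_S)^2\le\operatorname{av}(1/S)$.

### A.2 Proof of Lemma 2.1

For $s>0$, the function $1/(X+s)=\sum_{n\ge0}(2\cos\omega)^n/(2+s)^{n+1}$ has nonnegative Fourier coefficients that sum to $1/s$. So $X/(X+s)=1-s/(X+s)$ has nonpositive coefficients at nonzero lags, and its coefficients have $\ell^1$ norm at most $2$. This proves the claim for $S_\circ$, given the finiteness of $\operatorname{av}(1/S_\circ)$ shown in §A.3.

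For $S_\star$, note that $|1-a-e^{i\omega}|^2=a^2+(1-a)X$. Merging equal eigenvalues gives

$$
h=\sum_{i=1}^m\frac{c_i}{X+b_i},\qquad c_i>0,\quad 0<b_1<\dots<b_m .
$$

As a rational function of $X$, this decreases strictly from $+\infty$ to $-\infty$ between consecutive poles. Its $m-1$ zeros $-s_i$ are therefore negative and simple, and its derivative there is negative. Partial fractions give

$$
\frac1h=cX+c'-\sum_{i<m}\frac{r_i}{X+s_i},\qquad c,r_i,s_i>0.
$$

Thus $1/h$ has nonpositive coefficients at nonzero lags. Write $1/h=\operatorname{av}(1/h)(1-P)$. The coefficients of $P$ are nonnegative, and their sum $P(0)$ is less than $1$ because $1/h(0)>0$. The series

$$
\sqrt{1-P}=1-\sum_{n\ge1}\Big|\tbinom{1/2}{n}\Big|P^n
$$

converges in the $\ell^1$ norm of coefficients and shows that $S_\star$ is anti-correlated. The same argument with $m=1$ covers $S_\nu$. ∎

### A.3 Proof of Proposition 2.2

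For $a\le1/2$ and $|\omega|\le\pi$, we have $|1-a-e^{i\omega}|^2\asymp a^2+\omega^2$. Let $I_k=[\pi2^{-k-1},\pi2^{-k}]$.

**(a)** We have $\int_{I_k}\sqrt h\asymp\sqrt{W_k}$, where $W_k=\sum_j\lambda_j\min\{1,4^{-k}/a_j^2\}$. Grouping the $a_j$ dyadically gives

$$
T_k\le W_k\le T_k+\sum_{i<k}4^{i+1-k}T_i .
$$

By subadditivity of the square root, $\sum_k\sqrt{T_k}\le\sum_k\sqrt{W_k}\le3\sum_k\sqrt{T_k}$. The two further bounds follow from $T_k=\operatorname{Tr}H$ for $k\le k_0$, and from $T_k\le\operatorname{Tr}H\min\{1,2^{-k}/\bar a\}$.

**(b)** Since $S_\nu\asymp\nu+|\omega|$, integration gives $\operatorname{av}(1/S_\nu)\asymp\log(2/\nu)$ and $V_{S_\nu}(a)\asymp\nu/a+\log(1/a)$. With $E=\sum_j\lambda_j\log(1/a_j)$, it follows that

$$
\mathcal C(S_\nu)\asymp\log(2/\nu)\,\big(E+(\nu/\bar a)\operatorname{Tr}H\big).
$$

We have $E\ge\operatorname{Tr}H\log2$, and Jensen's inequality with weights $\lambda_j/\operatorname{Tr}H$ gives $E\le\operatorname{Tr}H\log(1/\bar a)$. At $\nu=\bar a$, the cost is therefore $\asymp E\log(1/\bar a)$.

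No other choice does better. If $\nu\le\sqrt{\bar a}$, the term containing $E$ is already $\gtrsim E\log(1/\bar a)$. Otherwise, the other term is $\gtrsim\bar a^{-1/2}\operatorname{Tr}H\gtrsim\operatorname{Tr}H\log^2(1/\bar a)\ge E\log(1/\bar a)$.

**(c)** On $I_m$, we have $S_\circ\asymp\sum_k(k_0+k)^22^{-k}\min\{1,4^{k-m}\}\asymp(k_0+m)^22^{-m}$. Hence $\operatorname{av}(1/S_\circ)\asymp\sum_m(k_0+m)^{-2}\asymp1/k_0$. For $a\le\eta L$,

$$
V_{S_\circ}(a)\asymp\sum_m(k_0+m)^2\min\{1,4^{-m}/a^2\}\lesssim\log^3(1/a).\qquad∎
$$

## B Asymptotics for Linear Regression

### B.1 A Lower Bound for Arbitrary Matrices

The next lemma refines the singular value bound for matrix mechanisms (Li and Miklau, 2013; Henzinger et al., 2023). It controls the harmonic mean of the errors, which §D requires.

**Lemma B.1.** *Fix weights $\pi_j>0$. Let $h_\pi=\sum_j\pi_j/|1-a_j-e^{i\omega}|^2$, $\Phi_\pi=\operatorname{av}\sqrt{h_\pi}$, and $v_t=N^{-1}\sum_j\pi_j\operatorname{Var}(u_{t+1,j})$. For every admissible $B$,*

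$$
\limsup_{T}\frac1T\sum_{t<T}\frac1{v_t}\le\frac1{\Phi_\pi^2},\qquad\text{and hence}\qquad\liminf_T\frac1T\sum_{t<T}v_t\ge\Phi_\pi^2 .
$$

*Proof.* Let $K$ be the leading $T\times T$ block of $\gamma(B)^2BB^\top$. The diagonal entries of $K^{-1}$ are at most $1$.

Put $\alpha_j(\omega)=\sqrt{\pi_j}/(1-(1-a_j)e^{i\omega})$ and $\phi_j=\alpha_j/\sqrt{h_\pi}$. Their Fourier coefficients $\alpha_{j,k},\phi_{j,k}$ are real, and $\alpha_{j,k}=0$ for $k<0$. Form the $T\times T$ matrices $P_j=(\alpha_{j,t-s})$ and $U_j=(\phi_{j,t-s})$. By (3), $v_t=\sum_j(P_jKP_j^\top)_{tt}>0$.

Since $\sum_j|\phi_j|^2=1$, Parseval's identity gives $\sum_jU_j^\top U_j\preceq I$. It also gives

$$
c_t:=\sum_j(P_jU_j^\top)_{tt}=\sum_j\sum_{k=0}^t\alpha_{j,k}\phi_{j,k}\ \xrightarrow{t\to\infty}\ \operatorname{av}\Big(\sum_j\frac{|\alpha_j|^2}{\sqrt{h_\pi}}\Big)=\Phi_\pi .
$$

By Cauchy–Schwarz, $c_t^2\le v_t\sum_j(U_jK^{-1}U_j^\top)_{tt}$. Therefore

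$$
\sum_{t<T}\frac{c_t^2}{v_t}\le\operatorname{Tr}\Big(K^{-1}\sum_jU_j^\top U_j\Big)\le T .
$$

Neither $c_t$ nor $v_t$ depends on $T$, so the first claim follows. The second follows from the arithmetic–harmonic mean inequality. ∎

### B.2 Proof of Theorem 2.3

**An exact identity.** The difference $\delta_t=\theta_t'-u_t$ satisfies $\delta_0=0$ and

$$
\delta_{t+1}=(I-\eta H)\delta_t+\eta\zeta_t,\qquad\zeta_t=(H-x_tx_t^\top)\theta_t'+\xi_tx_t .
$$

Condition on all the privacy noise and on the data before time $t$. Then $\zeta_t$ has mean zero. By the Gaussian fourth-moment formula, its covariance is $H\theta_t'\theta_t'^\top H+(\|\theta_t'\|_H^2+\sigma^2)H$. In particular, $\mathbb E[\delta_t\mid w]=0$.

Set $y_{t,j}=\mathbb E\delta_{t,j}^2$. Then $M_t:=\mathbb E\|\theta_t'\|_H^2=\sum_j\lambda_j(\mathbb Eu_{t,j}^2+y_{t,j})$, and

$$
y_{t+1,j}=\big(1-2a_j(1-a_j)\big)y_{t,j}+a_j^2\,\mathbb Eu_{t,j}^2+\eta a_j(M_t+\sigma^2).
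$$

Multiply by $\lambda_j/(2a_j(1-a_j))$ and sum over $j$ and $t<T$. After rearranging,

$$
(1-\chi)\sum_{t<T}M_t=T\chi\sigma^2+\sum_{t<T}\sum_jp_j\,\mathbb Eu_{t,j}^2-\sum_j\frac{y_{T,j}}{2\eta(1-a_j)}. \tag{4}
$$

Here $\frac12\eta\operatorname{Tr}H\le\chi\le\eta\operatorname{Tr}H\le\frac12$, and the expected suboptimality at time $t$ is $M_t/2$.

**Lower bound.** We may assume $F_\infty(B)<\infty$. Then $M_T$ is bounded along a subsequence, and so is the last term of (4). Divide (4) by $T$ along this subsequence and apply Lemma B.1 with $\pi_j=p_j$. This gives the stated value as a lower bound.

**Toeplitz matrices.** Let $B_{t,s}=\beta_{t-s}$, where $\beta(\mathsf z)=\sum_k\beta_k\mathsf z^k$ is analytic and nonzero on a neighborhood of the closed unit disc. Put $S=|\beta(e^{i\omega})|^2$. Parseval's identity for $1/\beta$ gives $\gamma(B)^2=\operatorname{av}(1/S)$. Applied to $\beta(\mathsf z)/(1-(1-a_j)\mathsf z)$, it gives $\mathbb Eu_{t,j}^2\to N\operatorname{av}(1/S)V_S(a_j)$.

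Dropping the last term of (4) bounds $F_\infty(B)$ from above, and the subsequence argument bounds it from below. Hence

$$
F_\infty(B)=\frac{\chi\sigma^2+N\operatorname{av}(1/S)\operatorname{av}(S\tilde h)}{2(1-\chi)}. \tag{5}
$$

**Attainment.** As in §A.2, $1/\tilde h$ is a positive multiple of $\prod_{i\le m}(X+b_i)/\prod_{i<m}(X+s_i)$ with $b_i,s_i>0$. Each factor is a positive multiple of $|1-qe^{i\omega}|^2$ for some $q\in(0,1)$. Call these numbers $q_i$ in the numerator and $q_i'$ in the denominator. Then

$$
\beta(\mathsf z)=\prod_{i\le m}(1-q_i\mathsf z)^{1/2}\prod_{i<m}(1-q_i'\mathsf z)^{-1/2}
$$

has $S\propto\tilde h^{-1/2}$, so (5) meets the lower bound.

The order of the minimum follows from $h\le\tilde h\le\frac32h$ and Proposition 2.2(a). The claim for $\nu$-Noisy-FTRL is (5) with $\beta(\mathsf z)=(1-(1-\nu)\mathsf z)^{1/2}$. ∎

## C Proof of the Upper Bound for Convex Functions

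We prove Theorem 3.2. Rescaling $S$ changes neither the algorithm nor $\mathcal C(S)$, so assume $\gamma(B_S)=1$. Then $\mathbb E[n_tn_s^\top]=NK_{t-s}I$, and §A.1 gives $\operatorname{av}(Sh)\le\mathcal C(S)$.

### C.1 Part 1: Jacobians of the Iteration

Given the data, $\theta_t$ is a Lipschitz function of $(n_s)_{s<t}$. Its Lipschitz constant is at most $t\prod_{r<t}(1+\eta\Lambda(z_r))$, which is square integrable.

For $t\ge1$, $\theta_t$ has a density, because it contains the fresh Gaussian $w_{t-1}$ with a nonzero coefficient. By Rademacher's theorem, $A_t=\nabla^2\ell(\theta_t;z_t)$ exists almost surely, and (A2) holds at $\theta_t$ almost surely. The chain rule gives

$$
J_{t,s}:=\frac{\partial\theta_{t+1}}{\partial n_s}=(I-\eta A_t)\cdots(I-\eta A_{s+1}),\qquad J_{s,s}=I .
$$

For $s<t$, this is also the derivative of $\theta_t-\eta g_t$ with respect to $n_s$.

**Lemma C.1.** *For $s\le t$, we have $\varepsilon_j(t,s):=1-\mathbb E(J_{t,s})_{jj}\le2\min\{1,(t-s)a_j\}$.*

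*Proof.* Let $e_j$ be the $j$th basis vector, let $y_r=J_{r,s}e_j$, and fix $b\in\mathbb R^d$. For $r>s$, condition on all the noise and on $z_0,\dots,z_{r-1}$. This fixes $\theta_r$ and $y=y_{r-1}$, and leaves the law of $z_r$ unchanged. Let $\bar A$ be the conditional mean of $A_r$, so that $0\preceq\bar A\preceq H$. By (A2) and $\eta R^2\le1$, the conditional mean of $\|y_r-b\|^2$ is at most

$$
\|y-b\|^2+2\eta\,b^\top\bar Ay-\eta\,y^\top\bar Ay\ \le\ \|y-b\|^2+\eta\,b^\top\bar Ab .
$$

Iterating gives $\mathbb E\|y_t-b\|^2\le\|e_j-b\|^2+(t-s)\eta\,b^\top Hb$.

Taking $b=0$ shows $\varepsilon_j\le2$. Taking $b=2e_j$ and applying Jensen's inequality to coordinate $j$ shows $(1+\varepsilon_j)^2\le1+4(t-s)a_j$. Hence $\varepsilon_j\le2(t-s)a_j$. ∎

### C.2 Part 2: The Energy Inequality

Integrate the Hessian along the segment from $\hat\theta$ to $\theta$, and apply Jensen's inequality and (A2). This gives

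$$
\mathbb E\|\nabla\ell(\theta;z)-\nabla\ell(\hat\theta;z)\|^2\le R^2\langle\theta-\hat\theta,\nabla F(\theta)-\nabla F(\hat\theta)\rangle \tag{6}
$$

for almost all pairs, and then for all pairs by continuity.

Let $D_t=\mathbb E\langle\theta_t',\nabla F(\theta_t)\rangle$, which is at least $\mathbb E[F(\theta_t)-F(\theta_\star)]$ by convexity. By (6), $\mathbb E\|g_t\|^2\le2R^2D_t+2\varsigma^2$. Since $\eta\le1/(2R^2)$,

$$
\mathbb E\|\theta_t'-\eta g_t\|^2\le\mathbb E\|\theta_t'\|^2-\eta D_t+2\eta^2\varsigma^2 .
$$

Gaussian integration by parts (Stein's lemma) states that $\mathbb E[Y_i\psi(Y)]=\sum_k\mathbb E[Y_iY_k]\,\mathbb E[\partial_k\psi(Y)]$ for a centered nondegenerate Gaussian vector $Y$ and Lipschitz $\psi$. Applying it conditionally on the data yields

$$
\mathbb E\langle\theta_t'-\eta g_t,n_t\rangle=N\sum_j\sum_{s<t}K_{t-s}\big(1-\varepsilon_j(t,s)\big).
$$

Now expand $\|\theta_{t+1}'\|^2=\|\theta_t'-\eta g_t+n_t\|^2$ and sum over $t<T$. Write $Z=\sum_{s,t<T}K_{t-s}$. Since $K_k=-|K_k|$ for $k\neq0$,

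$$
\eta\sum_{t<T}D_t\le\|\theta_0'\|^2+2\eta^2\varsigma^2T+\sum_j\Big(2N\!\!\sum_{s<t<T}\!\!|K_{t-s}|\,\varepsilon_j(t,s)+NZ-\mathbb E\theta_{T,j}'^2\Big). \tag{7}
$$

Define

$$
Q(a)=S(0)+2\sum_{k\ge1}|K_k|\min\{1,ka\}.
$$

By Lemma C.1, the first term in the parentheses of (7) is at most $2NTQ(a_j)$.

### C.3 Part 3: The Terminal Term

Discarding $\mathbb E\theta_{T,j}'^2$ would leave a term proportional to $d$. We show instead that it cancels most of $NZ$ in the flat directions.

Let $Y_j=\sum_{t<T}n_{t,j}$, so that $\mathbb EY_j^2=NZ$. The row sums $\kappa_s=\sum_{t<T}K_{t-s}$, for $s<T$, add up to $Z$. They satisfy $\kappa_s\ge S(0)\ge0$, because the omitted coefficients are nonpositive. Integration by parts and Lemma C.1 give

$$
\mathbb E[\theta_{T,j}'Y_j]=N\sum_{s<T}\kappa_s\big(1-\varepsilon_j(T-1,s)\big)\ge NZ(1-2Ta_j).
$$

Hence $\mathbb E\theta_{T,j}'^2\ge2\mathbb E[\theta_{T,j}'Y_j]-\mathbb EY_j^2\ge NZ(1-4Ta_j)$. As $\mathbb E\theta_{T,j}'^2$ is also nonnegative,

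$$
NZ-\mathbb E\theta_{T,j}'^2\le4NZ\min\{1,Ta_j\}\le4NTQ(a_j).
$$

The last step uses $Z=TS(0)+2\sum_{k\ge1}|K_k|\min\{k,T\}$ and $\min\{k,T\}\min\{1,Ta\}\le T\min\{1,ka\}$.

### C.4 Part 4: Comparison with the Quadratic

We have $\min\{1,ka\}\le1.6\,(1-(1-a)^k)$. Together with the Poisson kernel formula, this gives

$$
Q(a)\le1.6\sum_{k\in\mathbb Z}K_k(1-a)^{|k|}=1.6\,a(2-a)V_S(a)\le3.2\,aV_S(a).
$$

The sum over $j$ in (7) is thus at most $6NT\sum_jQ(a_j)\le20\,\eta NT\operatorname{av}(Sh)$. Dividing (7) by $\eta T$ proves the bound.

**The last iterate.** Suppose $F$ is $m$-strongly convex. Start a second run from $\hat\theta_1=\theta_0$ at time $1$, with the same data and noise. By stationarity, $\hat\theta_{t+1}$ has the law of $\theta_t$. By (6),

$$
\mathbb E\|\theta_{t+1}-\hat\theta_{t+1}\|^2\le(1-\eta m)^t\,\mathbb E\|\theta_1-\theta_0\|^2 .
$$

The laws of $\theta_t$ are therefore Cauchy in the 2-Wasserstein metric. Since $F$ is continuous with at most quadratic growth, $\mathbb EF(\theta_t)$ converges. Its limit equals the limit of its averages. ∎

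## D Proof of the Lower Bound for Convex Functions

Away from $\theta_\star$, the objective may grow only linearly, so we need a lower bound on the first moment of $\|\theta_t'\|_H$. We transfer it from the linear response by the classical Calderón–Zygmund argument for vector-valued kernels (Benedek et al., 1962), which we include for completeness.

In this section $|v|=\|v\|_H$. Let $\Gamma_k=\eta H(I-\eta H)^{k-1}$ and $(\Gamma b)_t=\sum_{r<t}\Gamma_{t-r}b_r$.

**Lemma D.1.** *For a finitely supported sequence $(b_t)_{t\ge0}$ and $s>0$, we have $\#\{t:|(\Gamma b)_t|>s\}\le\frac{26}s\sum_t|b_t|$.*

*Proof.* Write $\|b\|_1=\sum_t|b_t|$. In each coordinate the kernel is nonnegative and sums to $1$, so $\Gamma$ is a contraction on $\ell^2$. Also,

$$
\|\Gamma_{k+1}-\Gamma_k\|\le\max_{0\le a\le1}a^2(1-a)^{k-1}\le4/k^2 .
$$

Let $I$ range over the maximal dyadic intervals on which $|b_t|$ has average above $s$. Their lengths satisfy $\sum_I\#I\le\|b\|_1/s$. Write $b=b^\circ+\sum_Ib^I$, where $b^\circ$ replaces $b$ by its mean on each $I$, and $b^I$ is supported on $I$ with sum zero.

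By maximality, $|b_t^\circ|\le2s$, so $\sum_t|b_t^\circ|^2\le2s\|b\|_1$. Hence $|(\Gamma b^\circ)_t|>s/2$ for at most $8\|b\|_1/s$ times.

Discard each $I$ and the $\#I$ times that follow it. This removes at most $2\|b\|_1/s$ times. The sequence $\Gamma b^I$ vanishes before $I$. At $t=\max I+k$ with $k>\#I$, the zero sum gives $|(\Gamma b^I)_t|\le4\,\#I\,\|b^I\|_1/k^2$. Over the remaining times, $|\sum_I(\Gamma b^I)_t|$ thus sums to at most $4\sum_I\|b^I\|_1\le8\|b\|_1$. It exceeds $s/2$ at no more than $16\|b\|_1/s$ of them. Adding the three counts proves the lemma. ∎

**Lemma D.2.** *Under Assumption 3.1, with $D$ as in Theorem 3.3 and any $\tau>0$,*

$$
\liminf_T\frac1T\sum_{t<T}\mathbb E\min\{|\theta_t'|^2,\tau|\theta_t'|\}\gtrsim\min\{D^2,\tau D\}.
$$

*Proof.* Since $0\preceq\nabla^2F\preceq H$ almost everywhere, the map $\theta\mapsto\theta-H^{-1}\nabla F(\theta)$ is nonexpansive for $|\cdot|$. It fixes $\theta_\star$. Define

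$$
m_t=\mathbb E[\theta_t'\mid w],\qquad b_t=\mathbb E[\theta_t'-H^{-1}\nabla F(\theta_t)\mid w].
$$

Both $\mathbb E|m_t|$ and $\mathbb E|b_t|$ are at most $\mathbb E|\theta_t'|$.

Averaging (1) over the data gives $m_{t+1}=(I-\eta H)m_t+n_t+\eta Hb_t$. Thus $u=m-\Gamma b$. Apply Lemma D.1 to $(b_t)_{t<T}$ for each realization of $w$, apply Markov's inequality to $m_t$, and take expectations:

$$
\sum_{t<T}\mathbb P(|u_t|>2s)\le\frac{27}s\sum_{t<T}\mathbb E|\theta_t'|. \tag{8}
$$

By Lemma B.1 with $\pi_j=\lambda_j$, at least $(\frac12-o(1))T$ of the times $t<T$ have $\mathbb E|u_t|^2\ge N\Phi^2/2$. A Gaussian vector with any mean satisfies $\mathbb E|u_t|^4\le3(\mathbb E|u_t|^2)^2$. At these times, the Paley–Zygmund inequality therefore gives $\mathbb P(|u_t|>\sqrt N\Phi/2)\ge1/12$. Taking $s=\sqrt N\Phi/4$ in (8) yields

$$
\liminf_T\frac1T\sum_{t<T}\mathbb E|\theta_t'|\gtrsim D .
$$

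For $B=I$, we have $\mathbb E|u_t|^2\to N\sum_j\lambda_j/(a_j(2-a_j))\ge Nd/(2\eta)$. The same argument then applies with $\Phi^2$ replaced by $d/(2\eta)$.

Finally, $v\mapsto\tau v^2/(\tau+v)$ is convex and increasing on $[0,\infty)$, and lies between $\frac12\min\{v^2,\tau v\}$ and $\min\{v^2,\tau v\}$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 3.3.* Convexity along rays from $\theta_\star$ extends the growth condition to

$$
F(\theta)-F(\theta_\star)\ge\alpha\min\{|\theta-\theta_\star|^2,\tau|\theta-\theta_\star|\}\quad\text{for all }\theta .
$$

Now apply Lemma D.2. ∎

## E Proofs for Linear Regression with Clipping

As Song et al. (2021) observed, clipping the gradient of a convex generalized linear loss produces the gradient of another convex loss. Here that loss $\ell$ is the Huber function of $\langle x,\theta\rangle-y$ with threshold $G/\|x\|$. Write $F_G=\mathbb E\ell$ and $\theta'=\theta-\theta_\star$.

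By symmetry of $\xi$, $\theta_\star$ minimizes $F_G$. Assumption (A1) holds with $\Lambda=\|x\|^2$ and $\varsigma^2\le\sigma^2\operatorname{Tr}H$. The Hessian is

$$
A=\iota\,xx^\top,\qquad\iota=\mathbf 1\{\|x\|\,|\langle x,\theta'\rangle-\xi|<G\},
$$

so $\mathbb EA\preceq H$. It remains to check the second part of (A2) and the growth of $F_G$. For both, write $x=W\zeta$, where $WW^\top=H$, $\zeta\sim\mathcal N(0,I)$, and $\langle x,\theta'\rangle=\|\theta'\|_H\,\zeta_1$.

**Lemma E.1.** *For every $\theta$, $\mathbb EA^2\preceq R^2\,\mathbb EA$ with $R^2=3\operatorname{Tr}H$.*

*Proof.* We must show that $\mathbb E[\iota(\|x\|^2-R^2)\langle x,v\rangle^2]\le0$ for all $v$. Let $\iota_0=\mathbf 1\{R|\langle x,\theta'\rangle-\xi|<G\}$. Pointwise, $(\iota-\iota_0)(\|x\|^2-R^2)\le0$, so it suffices to prove the claim with $\iota_0$ in place of $\iota$.

Let $\mathbb E'$ denote expectation given $\iota_0=1$. Under this law the $\zeta_i$ remain independent and symmetric, and only $\zeta_1$ changes distribution. Its density is multiplied by an even weight that is nonincreasing in $|\zeta_1|$. The functions $\zeta_1^2-1$ and $\zeta_1^2(\zeta_1^2-3)$ have Gaussian mean zero, and each changes sign once, from negative to positive, as $|\zeta_1|$ grows. Hence, for all $i$,

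$$
m_i:=\mathbb E'\zeta_i^2\le1,\qquad\mathbb E'\zeta_i^4\le3m_i .
$$

For any vectors $b,c$, expanding and using $2b_ic_ib_kc_k\le b_i^2c_k^2+b_k^2c_i^2$ gives

$$
\mathbb E'\langle b,\zeta\rangle^2\langle c,\zeta\rangle^2\le3\sum_{i\ne k}b_i^2c_k^2m_im_k+\sum_ib_i^2c_i^2\,\mathbb E'\zeta_i^4\le3\|b\|^2\,\mathbb E'\langle c,\zeta\rangle^2 .
$$

Take $c=W^\top v$ and sum over the rows $b$ of $W$, whose squared norms add up to $\operatorname{Tr}H$. ∎

**Lemma E.2.** *If $\sigma\le\tau=G/\sqrt{\operatorname{Tr}H}$, then $F_G(\theta)-F_G(\theta_\star)\gtrsim\mathcal E(\theta)$ for all $\theta$.*

*Proof.* By convexity, it suffices to treat $\|\theta'\|_H\le\tau$. Consider the event

$$
\Omega=\big\{|\zeta_1|<\tfrac14,\ |\xi|\le\tfrac\tau4,\ \|x\|^2\le4\operatorname{Tr}H\big\}.
$$

On $\Omega$, the gradient is unclipped along the whole segment from $\theta_\star$ to $\theta$, so $\ell$ is quadratic there. Off $\Omega$, $\ell$ is still convex. Since $\nabla F_G(\theta_\star)=0$,

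$$
F_G(\theta)-F_G(\theta_\star)\ge\tfrac12\|\theta'\|_H^2\,\mathbb E[\zeta_1^2\mathbf 1_\Omega].
$$

For $|\zeta_1|\le1$, we have $\mathbb E[\|x\|^2\mid\zeta_1]\le\operatorname{Tr}H$. By Markov's inequality, the third condition in $\Omega$ then has conditional probability at least $3/4$. The second condition is independent of $x$, and its probability is bounded below because $\sigma\le\tau$. Thus $\mathbb E[\zeta_1^2\mathbf 1_\Omega]\gtrsim1$. ∎

*Proof of Theorem 2.4.* Privacy is Theorem 1.1. By Lemma E.1, Assumption 3.1 holds and $\eta\le1/(2R^2)$. Part (a) follows from Theorem 3.2 applied to $F_G$, together with Lemma E.2. Parts (b) and (c) follow from Lemma D.2. For (b), the hypothesis $\eta^2\Phi^2\operatorname{Tr}H\le\rho$ says exactly that $D\le\tau$. For (c), use $\min\{D^2,\tau D\}\ge\min\{D^2,\tau^2\}$. ∎
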